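\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\hP}{\hat{P}}
\newcommand{\Pf}{P^{\mathrm{full}}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Tracking with Missed Detections: Model-Independent Covariance Bounds and Near-Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, the error covariance of a Kalman filter with randomly missed detections. The target is any linear Gaussian system of dimension $m$ whose state matrix has spectral radius at most one. The detection probability lies in $[\eta,1-\eta]$, and the filter either starts from a confirmed track or is in steady state for a detectable model. The main result is that the expected covariance is comparable, in the positive definite order, with the covariance produced by one fixed periodic detection pattern. The factor depends only on $m$ and $\eta$, and not on the dynamics, the sensor, the noise covariances, the prior or the time. For the covariance coasted through $m$ further epochs, the comparison also holds in probability and determines the conditional entropy up to an additive constant. Two applications are given. In sequential detection over a horizon $T$, with a mutual information cost on the coasted covariance, a deterministic stopping time is within $O(\log\log T)$ of a clairvoyant one, and this order is sharp. When one radar serves a fixed number of targets, visiting each in turn for $m$ epochs is within a model-independent factor of every radar manager, whereas $m-1$ epochs can fail.
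\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Kalman filter that tracks a linear Gaussian target with a sensor that sometimes misses it. The error covariance is then a random matrix that depends on the whole history of detections. How large is this matrix? How much can a decision maker gain by watching it, instead of following a timetable?

Krishnamurthy, Bitmead, Gevers and Miehling \cite{KBGM} met both questions in radar resource management. They studied when to stop observing a group of targets, under a cost built from log-determinants of the covariances, and described the optimal policy through monotonicity in those covariances. Their simulations suggest something that monotonicity does not explain. The cost depended only weakly on the detection probability, and the optimized feedback policy performed about as well as the best fixed stopping time.

We prove a worst-case counterpart of these observations. When the state matrix has spectral radius at most one, \emph{all detection probabilities strictly between zero and one are equivalent to a single deterministic pattern}. The equivalence holds up to a factor that depends on the model only through its dimension.

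\emph{Why model-independent bounds?} For one fixed observable model in steady state, it is no surprise that two finite covariances are comparable. The difficulty is that tracking models contain many scales, such as precise and coarse sensor channels, low-rank process noise, and nearly constant biases. The eigenvalues of the covariance then differ by arbitrary amounts, and its log-determinant is sensitive to all of them. The two obvious approximations fail in this regime. The filter without misses can be better than the true filter by an unbounded factor. The modified Riccati equation of \cite{Sin} can be pessimistic by an unbounded factor. Section~\ref{sec:examples} exhibits both failures in dimension three.

\noindent\textbf{Organization and Main Results}:\\
(i) Section~\ref{sec:model} gives the model. A track is called confirmed if it begins with a short coasting period followed by $m$ detections. All finite-time results assume this.\\
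(ii) Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:compare}. For spectral radius at most one, a pattern in which runs of $m$ detections recur is, up to a constant, as good as any pattern in which short runs of misses recur. Theorem~\ref{thm:equiv} deduces the periodic equivalent of the random Riccati equation. Theorem~\ref{thm:regular} identifies the process noises for which the filter without misses is equivalent too, uniformly over sensors.\\
(iii) Section~\ref{sec:app} bounds the value of feedback in the stopping problem of \cite{KBGM} and in the sharing of one radar among several targets.\\
(iv) Section~\ref{sec:examples} shows by examples that the main hypotheses are needed, that the dwell length $m$ cannot be reduced, and that the horizon dependence in the stopping bound is sharp.\\
(v) The appendix contains the proofs. The key step, Lemma~\ref{lem:short}, replaces a long run of measurements by $m$ consecutive ones at a price that does not involve the sensor or the noise.

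\emph{Context and Related Work}: Sinopoli et al.\ \cite{Sin} bounded the expected covariance between a Lyapunov recursion and a modified Riccati recursion, and found a critical detection probability for unstable systems; see \cite{PS} for its value. The stationary law of the covariance is studied in \cite{KSM,Cen}, and computable bounds on its distribution appear in \cite{SEM,RMF}. Deterministic surrogates for Poisson arrivals are developed in \cite{CH}. In sensor scheduling, \cite{Zhao} approximates optimal schedules by periodic ones, \cite{AJS} characterizes when the covariance can be kept bounded, \cite{LFD} solves a continuous-time relaxation, and \cite{DS} proves optimality of threshold policies for scalar targets. To our knowledge, no earlier result gives upper and lower bounds under missed detections whose ratio is independent of the model.

Several tools below are standard. These are the duality between filtering and control, the innovations identity and the Cayley--Hamilton theorem \cite{AM}, the use of consecutive receptions \cite{SEM}, and averaging by convexity \cite{LFD}. What is new is the shortening lemma and the comparison built on it.

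\section{Target Dynamics and Detection Patterns}\label{sec:model}

\subsection{Target Model and Tracker}

The state $s_j\in\mathbb{R}^m$ and the measurement $z_j$ satisfy
\[
s_{j+1}=Fs_j+w_j,\qquad z_j=Hs_j+e_j .
\]
The noises are independent, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. The prior covariance is $P_0\succeq0$. Neither observability nor controllability is assumed. In \cite{KBGM} the priority of a target rescales $R$, and zero priority corresponds to $H=0$, so every priority allocation is covered.

A \emph{pattern} is a binary sequence $\gamma=(\gamma_0,\gamma_1,\ldots)$, where $\gamma_j=1$ if $z_j$ is received. With $\Ly(P)=FPF^\top+Q$, the predicted covariance $P_j=P_j(\gamma)$ obeys
\begin{equation}\label{eq:ric}
P_{j+1}=\Ly(P_j)-\gamma_jFP_jH^\top(HP_jH^\top+R)^{-1}HP_jF^\top .
\end{equation}

Let $\varrho$ be the maximum of $1$ and the spectral radius of $F$. Kinematic models, coordinated turns and stable models all have $\varrho=1$. Fix an integer $n\le m$ that is at least the degree of the minimal polynomial of $F$. One may always take $n=m$. The planar constant-velocity model of \cite{KBGM} has $m=4$ and permits $n=2$.

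The \emph{coasted covariance} is
\[
\hP_k=\Ly^n(P_k).
\]
It is the uncertainty that remains $n$ epochs after the radar leaves the target. Thus $\log\det\hP_k$ measures the conditional entropy of $s_{k+n}$ given the measurements received before epoch $k$.

For fixed $k$, the range of $P_k(\gamma)$ does not depend on $\gamma$, and the same is true of $\hP_k(\gamma)$ (Appendix~\ref{app:prelim}). Inverses and determinants are taken on this common range.

\subsection{Gaps, Dwells and the Reference Pattern}

\begin{definition}
A \emph{gap} is a run of $n$ consecutive misses. A \emph{dwell} is a run of $m$ consecutive detections. A pattern is \emph{confirmed} if it begins with a gap followed by a dwell. We write $k_0=n+m$.
\end{definition}

Confirmation says that the radar arrives from elsewhere and acquires the target. It is not needed in steady state.

The \emph{reference pattern} repeats one gap and one dwell forever. Its coasted covariance is denoted $\Pi_k$. It is deterministic, and $k+n$ steps of (\ref{eq:ric}) compute it.

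\begin{definition}
A random pattern has \emph{gaps at scale $\theta$} if every interval of $j$ epochs fails to contain a gap with probability at most $2e^{-j/\theta}$. \emph{Dwells at scale $\theta$} are defined in the same way. For $0<\eta\le1/2$, a confirmed pattern is \emph{$\eta$-uncertain} if, at every epoch $j\ge k_0$, the conditional probability of detection given the earlier detections lies in $[\eta,1-\eta]$.
\end{definition}

Independent misses with $\eta\le p_d\le1-\eta$ are $\eta$-uncertain. So are Markov misses whose transition probabilities lie in this range.

\begin{lemma}\label{lem:scale}
An $\eta$-uncertain pattern and the reference pattern both have gaps and dwells at scale $6m\eta^{-m}$.
\end{lemma}

\noindent\emph{Proof}: An interval of $j$ epochs contains at least $j/m-3$ disjoint words of length $m$ after epoch $k_0$. Given the past, each word is all ones with probability at least $\eta^m$, and likewise all zeros. Put $x=j\eta^m/m$. Either failure probability is at most $\min(1,e^{-x+3/2})\le2e^{-x/6}$. For the reference pattern, every $3m$ consecutive epochs contain both a gap and a dwell. \done

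\section{Comparison of Detection Patterns}\label{sec:main}

\subsection{Main Result: Dwells Dominate Any Pattern with Gaps}

Define
\begin{equation}\label{eq:const}
\Lambda(D)=(4D)^{4m+3}\varrho^{8D},\qquad C(\theta)=(32m\theta)^{4m+5}.
\end{equation}

\begin{framed}
\begin{theorem}\label{thm:compare}
Let $\gamma,\gamma'$ be confirmed patterns and let $k\ge k_0$.
\begin{enumerate}
\item Let $D\ge m$ be an integer. Suppose every $D$ consecutive epochs before $k$ contain a gap of $\gamma$ and a dwell of $\gamma'$. Then
\[
\hP_k(\gamma')\preceq\Lambda(D)\,\hP_k(\gamma).
\]
\item Let $\varrho=1$ and $\theta\ge m$. Suppose $\gamma$ is random with gaps at scale $\theta$, and $\gamma'$ is random with dwells at scale $\theta$. Then
\begin{equation}\label{eq:main}
\E\,\hP_k(\gamma')\preceq C(\theta)\,\bigl(\E\,\hP_k(\gamma)^{-1}\bigr)^{-1}.
\end{equation}
\end{enumerate}
\end{theorem}
\end{framed}

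The proof is in Appendix~\ref{app:compare}. Neither independence nor stationarity of the patterns is assumed. The right side of (\ref{eq:main}) is a harmonic mean, which is smaller than the arithmetic mean. This is what allows control of log-determinants.

\emph{Discussion}: A linear estimator can combine several measurements so that large noise terms cancel exactly. One missing measurement destroys such a cancellation, which is why (\ref{eq:ric}) can be so sensitive. A gap, however, lets process noise into every direction that the noise can reach, and so breaks the cancellations that span it. Between two gaps, the same effect can be obtained from $m$ consecutive measurements. When $\varrho=1$, the price is polynomial in the distance over which the measurements are moved. Random patterns can afford this price because long waits are exponentially rare.

\subsection{A Deterministic Equivalent of the Random Riccati Equation}

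For steady state, take $(F,H)$ detectable and a pattern indexed by the negative integers. Start the filter from zero covariance at epoch $-N$. The covariance at epoch $0$ increases with $N$, and its limit is denoted $P_\infty$. Put $\hP_\infty=\Ly^n(P_\infty)$, and let $\Pi_\infty$ be this matrix for the reference pattern extended into the past.

\begin{framed}
\begin{theorem}\label{thm:equiv}
Let $\varrho=1$, let $\gamma$ be $\eta$-uncertain, and put $C=C(6m\eta^{-m})$. For all $F,Q,H,R,P_0$ and all $k\ge k_0$,
\begin{gather}
\eta^nC^{-1}\,\Pi_k\preceq\E P_{k+n}\preceq C\,\Pi_k,\label{eq:mean}\\
\E\hP_k\preceq C\,\Pi_k,\qquad\E\hP_k^{-1}\preceq C\,\Pi_k^{-1},\label{eq:two}\\
\bigl|\E\log\det\hP_k-\log\det\Pi_k\bigr|\le m\log C.\label{eq:ent}
\end{gather}
If $(F,H)$ is detectable and detections are i.i.d.\ with $\eta\le p_d\le1-\eta$, the same bounds hold for $k=\infty$ without confirmation.
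\end{theorem}
\end{framed}

Markov's inequality, applied to traces in (\ref{eq:two}), gives
\[
\Prob\bigl(r^{-1}\Pi_k\preceq\hP_k\preceq r\,\Pi_k\bigr)\ge1-2mC/r .
\]
The entropy error in (\ref{eq:ent}) is $O(m^3\log(1/\eta))$.

The matrix $\Pi_k$ does not involve the detection probability. Consequently, the order of the expected error variance of any linear function of the state is the same for every fixed $p_d\in(0,1)$. This holds in any limit of the model, such as high signal-to-noise ratio, slow drift or long time.

\subsection{Comparison with the Filter That Never Misses}

Let $\Pf_k$ be the covariance of the confirmed pattern that has no misses after its initial gap. Call $Q$ \emph{$\kappa$-regular}, where $\kappa\ge1$, if
\begin{equation}\label{eq:reg}
F^rQ(F^r)^\top\preceq\kappa Q,\qquad r=0,\ldots,n .
\end{equation}

\begin{framed}
\begin{theorem}\label{thm:regular}
Let $\varrho=1$ and let $\gamma$ be $\eta$-uncertain.
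\begin{enumerate}
\item If $Q$ is $\kappa$-regular, then for all $H,R,P_0$ and $k\ge k_0$,
\[
\Pf_k\preceq P_k,\qquad\E P_k\preceq3n\kappa\,C(6m\eta^{-m})\,\Pf_k .
\]
\item Conversely, fix $F,Q,P_0$ and $k\ge k_0+n$. If $\E P_k\preceq A\Pf_k$ for all $H,R$, with a constant $A\ge1$, then $Q$ is $A\eta^{-n}$-regular.
\end{enumerate}
\end{theorem}
\end{framed}

\emph{Discussion}: Kinematic models driven by continuous-time white noise are regular, with $\kappa$ depending only on $n$. To see this, let $F=e^{B}$ with $B^n=0$, and let $Q=\int_0^1e^{Bt}We^{B^\top t}dt$. Then
\[
x^\top F^rQ(F^r)^\top x=\int_r^{r+1}\bigl|W^{1/2}e^{B^\top t}x\bigr|^2dt .
\]
The vector in the integrand is a polynomial of degree less than $n$, and all norms on such polynomials are equivalent. The piecewise-constant acceleration model of \cite{KBGM} is not regular (Example 2), but Theorem~\ref{thm:equiv} still applies to it.

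\section{Application: Sequential Detection and Radar Management}\label{sec:app}

In this section there are $L$ targets of dimension $m$, with a common $n$ and possibly different models. We let $\varrho$ be the largest of their values.

\subsection{Stopping with a Mutual Information Cost}

The cost in \cite{KBGM} of stopping at epoch $k$ with covariances $X=(X^1,\ldots,X^L)$ has the form
\begin{equation}\label{eq:cost}
G_k(X)=(k-1)c_\nu-b^1_k+\beta^1\log\det X^1+\mathbf{F}\bigl(\{b_k^l-\beta^l\log\det X^l\}_{l\ne1}\bigr).
\end{equation}
Here target $1$ has the highest priority, $c_\nu$ is the operating cost, $\beta^l\ge0$, and $\mathbf{F}$ is a maximum, a minimum or a sum. The terms $b_k^l$ are weighted log-determinants of the measurement-free covariances, and hence deterministic. We allow stopping at epochs $k_0\le k\le T$. Put
\[
\bar D=12m\eta^{-m}\log(4T),\qquad\delta=m\log\Lambda(\bar D)\sum_l\beta^l .
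\]
For fixed $m$, $\eta$ and weights, $\delta=O(\log\log T)$ if $\varrho=1$, and $\delta=O(\log T)$ for fixed $\varrho>1$.

\begin{framed}
\begin{theorem}\label{thm:stop}
Suppose the pattern of each target is $\eta$-uncertain. No restriction is placed on $\varrho$.
\begin{enumerate}
\item Let $k^*$ minimize the deterministic sequence $G_k(\Pi_k)$. Then
\[
\E\,G_{k^*}(\hP_{k^*})\le\E\min_kG_k(\hP_k)+2\delta .
\]
\item Suppose every $Q^l$ is $\kappa$-regular, and let $k^*$ minimize $G_k(\Pf_k)$. Then
\[
\E\,G_{k^*}(P_{k^*})\le\E\min_kG_k(P_k)+2\delta+2m\log(3n\kappa)\sum_l\beta^l .
\]
\item Let the $Q^l$ be arbitrary, and let detections after confirmation be independent over epochs and targets. There is a stopping time $\tau$ that uses only the current epoch and the detections of each target since its latest gap, and whose cost $\E\,G_\tau(P_\tau)$ is within $2\delta$ of the minimum over all stopping times.
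\end{enumerate}
\end{theorem}
\end{framed}

In the first two claims the benchmark knows all detections in advance. The stopping time $k^*$ needs neither dynamic programming nor simulation.

\subsection{Sharing One Radar among Several Targets}

Suppose all tracks are confirmed, and from epoch $k_0$ on the radar looks at one target per epoch. A look at target $l$ at epoch $j$ succeeds if $\xi_j^l=1$. The $\xi_j^l$ are i.i.d.\ in $j$, with mean in $[\eta,1-\eta]$. A \emph{manager} is any rule for choosing the looks, and it may even know all the $\xi_j^l$. The \emph{cyclic manager} visits the targets in turn, for $m$ epochs each.

\begin{corollary}\label{cor:cyc}
Let $\varrho=1$ and $C=C(6Lm\eta^{-m})$. For every manager $\mu$, every target $l$ and every $k\ge k_0$,
\begin{align*}
\E P^l_{k+n}(\mathrm{cyclic})&\preceq\eta^{-n}C\;\E P^l_{k+n}(\mu),\\
\E\log\det\hP_k^l(\mathrm{cyclic})&\le\E\log\det\hP_k^l(\mu)+m\log C .
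\end{align*}
\end{corollary}

The cyclic manager uses no model parameter except $m$, and the guarantee holds for all targets and all directions at once. The factor does grow polynomially with $L$.

\section{Examples}\label{sec:examples}

In these examples, detections after confirmation are i.i.d.\ with probability $p\in(0,1)$, unless stated otherwise.

\subsection{Example 1: The Classical Bounds Are Not Uniform}

Let the state be $(b,w_j,w_{j-1})$, where $b$ is a constant and the $w_j$ are independent with variance $\sigma^2$. Measure $w_j$ and $b+w_{j-1}$, with $R=I$ and $P_0=I$. Two consecutive detections give an estimate of $b$ with variance $2$, and these estimates are independent. By Theorem~\ref{thm:equiv}, the expected variance of $b$ is therefore $O(1/k)$, uniformly in $\sigma$. It is also at least $1/(k+1)$.

The upper bound of \cite{Sin} replaces $\gamma_j$ by $p$ in (\ref{eq:ric}). Run it from epoch $k_0$. Its solution has the form $\mathrm{diag}(v_j,\sigma^2,r_j)$, with
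\[
1/v_{j+1}\le1/v_j+1/(1+r_j),\qquad r_j\ge(1-p)\sigma^2\quad(j>k_0).
\]
The confirmation dwell and the next epoch add at most $4$ to $1/v_0=1$. Taking $\sigma^2=k/(1-p)$ gives $v_k\ge1/6$, which is too large by a factor of order $k$. The lower bound of \cite{Sin}, $S_{j+1}=(1-p)FS_jF^\top+Q$, makes the variance of $b$ decay exponentially.

\subsection{Example 2: Detection Probability One Is Exceptional}

Take one axis of the model in \cite{KBGM}, with
\[
F=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Q=gg^\top,\qquad g=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad H=I,\qquad R=\epsilon I .
\]
After a detection, $P_k$ tends to the singular matrix $Q$ as $\epsilon\to0$. After a miss, $P_k\succeq FQF^\top+Q\succ0$. So (\ref{eq:reg}) fails, and coasting cannot be omitted from (\ref{eq:two}).

Coasting does not make $p=1$ equivalent to $p<1$ either. Take the state of Example 1 with $\sigma=1$, and measure $b+w_j-w_{j-1}$ with $R=1/k$. Without misses, averaging the measurements estimates $b$ with variance $O(k^{-2})$. Under the reference pattern, the dwells are independent given $b$ and each carries bounded information. The variance of $b$ is then at least of order $1/k$.

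\subsection{Example 3: The Dwell Length Is Sharp}

Let $m\ge2$ and let $F$ be the cyclic shift on $\mathbb{R}^m$. Let $H$ read the first coordinate, and take $Q=I$, $R=1$. The target consists of $m$ independent random walks, and epoch $j$ reads walk number $j\bmod m$. Suppose $L=m$ such targets are visited in turn for $m-1$ epochs each. Every visit to a target covers the same $m-1$ residues, so one variance grows linearly. With visits of $m$ epochs, the expected covariance stays bounded.

\subsection{Example 4: The Stopping Bound Is Sharp in the Horizon}

Take two independent scalar targets with $F=\varrho\ge1$, $H=Q=R=P_0=1$ and $p=1/2$. In (\ref{eq:cost}), put $b_k^l=0$, $\beta^l=1$ and $c_\nu=1/T$. If a target has been missed in the last $j$ epochs and detected just before, then
\[
0\le\log\hP_k=\log\sum_{i=0}^{j}\varrho^{2i}+O(1).
\]
Every deterministic time therefore has expected cost $O(1)$ in absolute value.

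Now stop when target $2$ has been missed $\lfloor\frac12\log_2T\rfloor$ times in a row, or at $T$ if this never happens. It happens with probability tending to one, and the term of target $1$ remains $O(1)$ in expectation. The gain is of order $\log\log T$ for $\varrho=1$, and of order $\log T$ for $\varrho>1$.

\emph{Remark}: The remaining hypotheses also matter.
\begin{itemize}
\item Without confirmation, a scalar constant target has $\E P_k\ge(1-p)^kP_0$, and $P_0$ is arbitrary.
\item If $(1-p)\varrho^2>1$ and $Q\succ0$, then $\E P_k$ is unbounded \cite{Sin}, whereas $\Pi_k$ is bounded for an observable model.
\item Let $F$ be a unipotent Jordan block, with noise entering its last coordinate and $H=R=I$. A run of $1/p$ misses produces a variance of order $p^{-(2m-1)}$. So the factor must depend on both $m$ and $\eta$.
\end{itemize}

\section{Conclusions}

For targets with spectral radius at most one, the Riccati equation with random misses has a periodic equivalent, with a factor that depends only on the dimension and on the range of the detection probability (Theorem~\ref{thm:equiv}). This bounds the value of feedback in mutual information stopping and in radar management, uniformly over sensors and noise levels. The constants in (\ref{eq:const}) are far too large to serve as numerical estimates, and we have not determined their best values. For exponentially unstable targets we have proved only the pathwise comparison and its consequences for stopping.

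\appendix

\subsection{Preliminaries}\label{app:prelim}

\emph{The dual control problem}: Write $|y|_Q^2=y^\top Qy$. Completing the square in (\ref{eq:ric}) gives
\[
x^\top P_{j+1}x=|x|_Q^2+\min_u\bigl\{|u|_R^2+|F^\top x+H^\top u|_{P_j}^2\bigr\},
\]
where $u=0$ is imposed if $\gamma_j=0$.

For a pattern of length $N$, let \emph{dual time} $t$ correspond to epoch $N-1-t$. A trajectory $(y,u)$ is \emph{admissible} if
\begin{equation}\label{eq:dual}
y_{t+1}=F^\top y_t+H^\top u_t
\end{equation}
and $u_t=0$ at every miss. Its local cost is $q_t=|y_t|_Q^2+|u_t|_R^2$. By induction,
\begin{equation}\label{eq:var}
x^\top P_Nx=\min\Bigl\{\sum_{t=0}^{N-1}q_t+|y_N|^2_{P_0}\;:\;(y,u)\text{ admissible},\ y_0=x\Bigr\}.
\end{equation}
Three facts follow.
\begin{itemize}
\item Adding detections decreases $P_N$.
\item If $P_0\preceq rP_0'$ with $r\ge1$, then $P_N\preceq rP_N'$ under the same pattern.
\item Zero cost forces $u=0$, so the kernel of $P_N$ does not depend on the pattern.
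\end{itemize}

\emph{Null inputs}: For a finitely supported input $u$ on $\mathbb{Z}$, let $y[u]$ be the solution of (\ref{eq:dual}) that starts from rest. Call $u$ \emph{null} if $y[u]$ eventually vanishes, and in that case put
\[
\En(u)=\sum_t\bigl(|y[u]_t|_Q^2+|u_t|_R^2\bigr).
\]
For a monic polynomial $f(\lambda)=\sum_{i=0}^rf_i\lambda^{r-i}$, define the filter $(f*u)_t=\sum_if_iu_{t-i}$. It commutes with the dynamics: $y[f*u]=f*y[u]$.

Let $a$ be the minimal polynomial of $F$, multiplied by a power of $\lambda$ so that its degree is $n$. Its roots have modulus at most $\varrho$, so $\|a\|_1:=\sum_i|a_i|\le(2\varrho)^n$. If a trajectory has no input on $[t-n,t)$, then
\begin{equation}\label{eq:CH}
(a*y)_t=a(F^\top)y_{t-n}=0 .
\end{equation}
In particular, $a*u$ is null for every finitely supported $u$.

\begin{lemma}[Shortening]\label{lem:short}
Let $u$ be supported in $[t_0,t_2)$, where $\ell=t_2-t_0\ge m$. There is an input $v$ supported in $[t_0,t_2)$ such that $v_t=u_t$ for $t<t_2-m$, $y[v]_t=0$ for $t\ge t_2$, and
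\[
\En(v)\le4^m\varrho^{2\ell}\ell^{2(n+m)}\,\En(a*u).
\]
\end{lemma}

Thus $u-v$ occupies only $m$ steps and has the same final effect on the state as $u$. The proof is in Appendix~\ref{app:short}.

\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

Truncate both patterns at epoch $k$ and append $n$ misses. Then $N=k+n$, and (\ref{eq:var}) computes $\hP_k$. In dual time, both patterns have misses on $[0,n)$ and on $[N-n,N)$, and a dwell on $[N-n-m,N-n)$. Fix a trajectory $(y,u)$ that is admissible for $\gamma$.

\emph{Step 1: Blocks.} Group the detections of $\gamma$, placing two in the same group when no gap lies between them. A \emph{block} $b=[t_0,t_1)$ is the smallest interval containing one group. The intervals $[t_0-n,t_0)$ and $[t_1,t_1+n)$ lie in $[0,N)$ and carry no input. Let $u^b$ be the restriction of $u$ to $b$, and put
\[
J_b=\sum_{t=t_0-n}^{t_1+n-1}q_t .
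\]
Each time occurs in at most two of these sums, so $\sum_bJ_b\le2\sum_tq_t$.

The difference $y-y[u^b]$ has no input on $[t_0-n,t_1+n)$. By (\ref{eq:CH}), $a*y[u^b]=a*y$ on $[t_0,t_1+n)$. On the same interval, $a*u^b=a*u$. Outside this interval, $a*y[u^b]$ and $a*u^b$ vanish. Young's convolution inequality now gives
\begin{equation}\label{eq:block}
\En(a*u^b)\le(2\varrho)^{2n}J_b .
\end{equation}

\emph{Step 2: Moving each block to a dwell.} Put $t_1'=\max(t_1,t_0+m)$. Let $t_2$ be the least integer $t_2\ge t_1'$ such that $\gamma'$ has a dwell on $[t_2-m,t_2)$. Both patterns are confirmed, so $t_2$ exists and $t_2\le N-n$. Call $W_b=[t_0,t_2)$ the \emph{window} of $b$, and let $\ell_b$ be its length.

Apply Lemma~\ref{lem:short} to $u^b$ on $W_b$, and call the resulting input $v^b$. By (\ref{eq:block}) and $n\le m\le\ell_b$,
\begin{equation}\label{eq:vb}
\En(v^b)\le(2\ell_b)^{4m}\varrho^{4\ell_b}J_b .
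\end{equation}
Define
\[
\tilde u=u-\sum_bv^b,\qquad\tilde y=y-\sum_by[v^b].
\]
Each $u^b-v^b$ is supported on a dwell of $\gamma'$, so $(\tilde y,\tilde u)$ is admissible for $\gamma'$. Each $y[v^b]$ vanishes for $t\le t_0$ and for $t\ge t_2$, so $\tilde y_0=y_0$ and $\tilde y_N=y_N$.

Writing $t_0(b)$ for the first time of $b$, put
\[
\varepsilon_t=q_t+\sum_{b:\,t_0(b)\le t}\frac{J_b}{(t-t_0(b)+1)^2},\qquad
Z_t=1+\sum_{b:\,t\in W_b}\ell_b^2(2\ell_b)^{4m}\varrho^{4\ell_b}.
\]
The triangle inequality shows that the new local cost satisfies $\tilde q_t^{1/2}\le q_t^{1/2}+\sum_{b:\,t\in W_b}\En(v^b)^{1/2}$. For $t\in W_b$ we have $t-t_0(b)+1\le\ell_b$. Hence (\ref{eq:vb}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:local}
\tilde q_t\le Z_t\,\varepsilon_t,\qquad\sum_t\varepsilon_t\le\Bigl(1+\frac{\pi^2}{3}\Bigr)\sum_tq_t\le5\sum_tq_t .
\end{equation}
Note that $Z_t$ depends only on the two patterns, and that $\varepsilon_t$ does not depend on $\gamma'$.

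\emph{Step 3: Long windows.} We claim that a window of length $\ell>2m$ contains $\lceil\ell/2\rceil$ consecutive times that hold no gap of $\gamma$, or $\lceil\ell/2\rceil$ consecutive times that hold no dwell of $\gamma'$.

If $t_1'-t_0\ge\ell/2$, then $t_1'=t_1$ and the block itself serves. Otherwise $t_2-t_1'>\ell/2$. The interval $[t_1'-m,t_2-1)$ then serves, since it contains no dwell by the minimality of $t_2$.

\emph{Step 4: Claim 1.} By Step 3, every window has length at most $2D$. Windows have distinct starting times, so at most $2D$ of them contain a given $t$. Therefore
\[
5Z_t\le5+5(2D)^3(4D)^{4m}\varrho^{8D}\le\Lambda(D).
\]
Take $(y,u)$ optimal in (\ref{eq:var}) and apply (\ref{eq:local}).

\emph{Step 5: Claim 2.} Inequality (\ref{eq:main}) involves only the marginal laws, so we may take $\gamma$ and $\gamma'$ independent.

By Step 3 and a union bound, the probability that some window of length $\ell$ contains $t$ is at most $8\ell e^{-\ell/(2\theta)}$. For $\ell\le2m$ this bound exceeds one, because $\theta\ge m$. At most $\ell$ windows of length $\ell$ contain $t$. Since $\varrho=1$,
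\[
\E Z_t\le1+8\cdot2^{4m}\sum_{\ell\ge1}\ell^{4m+4}e^{-\ell/(2\theta)}
\le1+16\cdot2^{4m}(4m+4)!\,(2\theta)^{4m+5}.
\]
Using $(4m+4)!\le(8m)^{4m+4}$, we obtain $5\,\E Z_t\le C(\theta)$.

Let $M=(\E\hP_k(\gamma)^{-1})^{-1}$, and fix $x$ in the common range. For each $\gamma$, let $(y,u)$ be the optimal trajectory starting from
\[
x(\gamma)=\hP_k(\gamma)^{-1}Mx .
\]
Then $\E x(\gamma)=x$, and the expected optimal cost is $x^\top Mx$.

Fix $\gamma'$ and average $(\tilde y,\tilde u)$ over $\gamma$. The average is admissible for $\gamma'$ and starts at $x$. By (\ref{eq:local}) and Cauchy--Schwarz, its local cost is at most
\[
\bigl(\E_\gamma\,\tilde q_t^{1/2}\bigr)^2\le(\E_\gamma Z_t)(\E_\gamma\varepsilon_t).
\]
By convexity, its terminal cost is at most $\E|y_N|^2_{P_0}$. Now use (\ref{eq:var}) and take the expectation over $\gamma'$, on which $\varepsilon_t$ does not depend:
\[
x^\top\E\hP_k(\gamma')\,x\le\sum_t(\E Z_t)(\E\varepsilon_t)+\E|y_N|_{P_0}^2\le C(\theta)\,x^\top Mx .
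\]
\done

\subsection{Proofs of Theorems~\ref{thm:equiv} and~\ref{thm:regular}}

\emph{Theorem~\ref{thm:equiv}}: By Lemma~\ref{lem:scale}, we may apply (\ref{eq:main}) to $\gamma$ and the reference pattern in either order. This gives (\ref{eq:two}). Concavity of $\log\det$, applied to $\hP_k$ and to $\hP_k^{-1}$, gives (\ref{eq:ent}).

Always $P_{k+n}\preceq\hP_k$. Equality holds if the next $n$ epochs are missed, and this has conditional probability at least $\eta^n$. Moreover $\E\hP_k\succeq(\E\hP_k^{-1})^{-1}\succeq C^{-1}\Pi_k$. This gives (\ref{eq:mean}).

In steady state, (\ref{eq:var}) holds with $N=\infty$ and no terminal term. Indeed, if the finite-horizon minima are bounded, then $R\succ0$ bounds each input of the minimizers. A diagonal limit of these minimizers attains the limiting cost, by Fatou's lemma. This minimizer is unique by strict convexity. It is therefore the limit of the whole sequence, and is measurable in the pattern.

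Detectability makes $\Pi_\infty$ finite, because one dwell can steer $y$ into the stable subspace of $F^\top$. Almost surely all blocks and windows are finite, so confirmation is not needed in Steps 1 and 2. Only finitely many windows contain any given time. The averages in Step 5 exist by the Cauchy--Schwarz bound used there. The proof of Theorem~\ref{thm:compare} therefore applies. Use it first with the reference pattern in the role of $\gamma$, which shows that $\E\hP_\infty$ is finite, and then with the roles exchanged. \done

\emph{Theorem~\ref{thm:regular}}: The bound $\Pf_k\preceq P_k$ follows from monotonicity. For the upper bound, take $N=k$ and let $(y,u)$ be optimal for $\Pf_k$. Leave the inputs of the confirmation dwell in place, and treat each time $t<N-n-m$ as a block on its own.

Since $H^\top u_t=y_{t+1}-F^\top y_t$, condition (\ref{eq:reg}) gives
\[
\bigl|(F^\top)^rH^\top u_t\bigr|_Q^2\le2\kappa(q_t+q_{t+1}),\qquad0\le r<n .
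\]
The sequence $a*y[u^b]$ has at most $n$ nonzero terms, namely $\sum_{i\le j}a_i(F^\top)^{j-i}H^\top u_t$ for $0\le j<n$. Hence (\ref{eq:block}) holds with $J_b=3n\kappa(q_t+q_{t+1})$.

Steps 2--5 now apply, with the random pattern in the role of $\gamma'$ and with $15n\kappa$ in place of $5$ in (\ref{eq:local}). In Step 3 only the absence of a dwell can occur. This proves Claim 1. For any $\varrho$, Step 4 also gives
\begin{equation}\label{eq:regpath}
\Pf_k\preceq P_k\preceq3n\kappa\Lambda(D)\Pf_k
\end{equation}
whenever $D\ge m$ and every $D$ consecutive epochs before $k$ contain a dwell.

For Claim 2, take $H=I$ and $R=\epsilon I$, so that $\Pf_k\preceq Q+\epsilon FF^\top$. With probability at least $\eta^n$ the last $n$ epochs are missed, and then $P_k\succeq\sum_{r=0}^nF^rQ(F^r)^\top$. Let $\epsilon\to0$. \done

\subsection{Proofs of Theorem~\ref{thm:stop} and Corollary~\ref{cor:cyc}}

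\emph{Theorem~\ref{thm:stop}}: Put $\theta=6m\eta^{-m}$. Let $D^l$ be the least integer $D\ge3m$ such that every $D$ consecutive epochs before $T$ contain both a gap and a dwell of target $l$. By Lemma~\ref{lem:scale}, $\Prob(D^l>j)\le4Te^{-j/\theta}$ for $j\ge3m$. Hence
\[
\E D^l\le\theta\log(4T)+\theta+2\le\bar D .
\]
Claim 1 of Theorem~\ref{thm:compare}, applied in both directions, gives
\begin{equation}\label{eq:unif}
\Lambda(D^l)^{-1}\Pi_k^l\preceq\hP_k^l\preceq\Lambda(D^l)\Pi_k^l,\qquad k_0\le k\le T .
\end{equation}
The function $\mathbf{F}$ is $1$-Lipschitz in the $\ell^1$ norm, and $\log\Lambda$ is increasing and concave. Therefore
\[
\E\max_k\bigl|G_k(\hP_k)-G_k(\Pi_k)\bigr|\le\delta .
\]
Using this once at $k^*$ and once at the random minimizer proves Claim 1. Claim 2 follows in the same way from (\ref{eq:regpath}).

For Claim 3, suppose the latest gap of target $l$ after confirmation occupies the epochs $[j-n,j)$. Then $P_j^l=\hP_{j-n}^l$. Let $\tilde P_k^l$ be the result of running (\ref{eq:ric}) from $\Pi_{j-n}^l$ at epoch $j$. If there has been no such gap, put $\tilde P_k^l=P_k^l$.

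By (\ref{eq:unif}) and the second fact after (\ref{eq:var}), $P_k^l$ and $\tilde P_k^l$ are within the factor $\Lambda(D^l)$ of each other. Hence $\E\max_k|G_k(P_k)-G_k(\tilde P_k)|\le\delta$. The epoch $k$, together with the words since the latest gaps, is a finite Markov chain that determines $\tilde P_k$. Backward induction gives a stopping time that depends only on this state and is optimal for the cost $G_k(\tilde P_k)$. It is within $2\delta$ of optimal for the cost $G_k(P_k)$. \done

\emph{Corollary~\ref{cor:cyc}}: The detections of any manager form a subset of those in the confirmed pattern $\xi^l$. Its covariances therefore dominate those of $\xi^l$ on every sample path. The pattern $\xi^l$ has gaps at scale $\theta=6Lm\eta^{-m}$.

An interval of $j$ epochs contains at least $j/(Lm)-4$ complete visits of the cyclic manager to target $l$. These are independently dwells, each with probability at least $\eta^m$. As in Lemma~\ref{lem:scale}, the cyclic pattern has dwells at scale $\theta$.

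Apply (\ref{eq:main}). The first bound follows from $P_{k+n}\preceq\hP_k$ and $\E P_{k+n}(\xi^l)\succeq\eta^n\E\hP_k(\xi^l)$. The second follows from concavity of $\log\det$. \done

\subsection{Proof of Lemma~\ref{lem:short}}\label{app:short}

Assume first that $Q\succ0$ and that $(F,H)$ is observable. The algebraic Riccati equation
\[
P=FPF^\top+Q-K\Sigma K^\top,\qquad\Sigma=HPH^\top+R,\qquad K=FPH^\top\Sigma^{-1}
\]
then has a solution $P\succeq0$ for which all eigenvalues of $F_c=F-KH$ lie in the open unit disc \cite{AM}. We use no bound on $P$ or $K$.

For an input $u$, put $g[u]_t=u_t+K^\top y[u]_t$. Abbreviating $y=y[u]$ and $g=g[u]$, we have
\begin{gather}
y_{t+1}=F_c^\top y_t+H^\top g_t,\label{eq:closed}\\
|y_t|_Q^2+|u_t|_R^2+|y_{t+1}|_P^2-|y_t|_P^2=|g_t|_\Sigma^2 .\label{eq:square}
\end{gather}
The map $u\mapsto g[u]$ is linear, causal and time invariant. By (\ref{eq:closed}), it has a causal inverse. Write $\|g\|^2=\sum_t|g_t|_\Sigma^2$. Summing (\ref{eq:square}) shows that $\En(v)=\|g[v]\|^2$ for every null input $v$. In particular,
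\begin{equation}\label{eq:ag}
\|a*g\|^2=\En(a*u).
\end{equation}

Let $d$ be the characteristic polynomial of $F_c$. It has degree $m$, its roots lie in the unit disc, and $\|d\|_1\le2^m$. Define a sequence $\phi$, supported in $[t_0,t_2-m)$, recursively by
\[
(d*\phi)_t=g_t,\qquad t<t_2-m .
\]
Then $a*d*\phi=a*g$ at all times before $t_2-m$.

The causal inverse of the filter $ad$ has generating function $\prod_i(1-\lambda_i\zeta)^{-1}$. The product runs over the $n+m$ roots $\lambda_i$ of $ad$, all of modulus at most $\varrho$. The absolute values of its first $\ell$ coefficients therefore sum to at most $\varrho^\ell\ell^{n+m}$. By Young's inequality and (\ref{eq:ag}),
\begin{equation}\label{eq:phi}
\|d*\phi\|\le2^m\|\phi\|\le2^m\varrho^\ell\ell^{n+m}\,\En(a*u)^{1/2}.
\end{equation}

Let $\psi$ solve $\psi_{t+1}=F_c^\top\psi_t+H^\top\phi_t$ from rest, and set
\[
v=d*\phi-K^\top(d*\psi).
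\]
Then $y[v]=d*\psi$ and $g[v]=d*\phi$. Since $\phi$ vanishes from time $t_2-m$ on, the Cayley--Hamilton theorem gives
\[
y[v]_t=d(F_c^\top)\psi_{t-m}=0,\qquad t\ge t_2 .
\]
So $v$ is null and is supported in $[t_0,t_2)$. Before $t_2-m$ we have $g[v]=g[u]$, and hence $v=u$ there. Finally, $\En(v)=\|d*\phi\|^2$, and (\ref{eq:phi}) is the required bound.

For a general model, apply the case just proved to
\[
Q+\epsilon I,\qquad\begin{bmatrix}H\\\epsilon I\end{bmatrix},\qquad\begin{bmatrix}R&0\\0&I\end{bmatrix},
\]
with the input $(u,0)$. The resulting inputs $(v_\epsilon,v_\epsilon')$ are supported in $[t_0,t_2)$. They stay bounded as $\epsilon\to0$, because their cost is bounded and $R\succ0$. Along a subsequence $v_\epsilon\to v$, while the contribution $\epsilon v_\epsilon'$ to the dynamics tends to zero. All the assertions of the lemma pass to the limit. \done

\end{document}
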